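# Which constraint-specific paths have a closed form?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nabi, Hejazi, van der Laan and Benkeser obtain a constrained functional parameter by following a constraint-specific path from the unconstrained risk minimizer. They give explicit paths for several pairs of risks and constraints. We determine all pairs with an explicit path, for analytic losses that target a conditional mean and constraints on a weighted average of a transformed prediction. The answer depends on one plane curve, the graph of the ratio of the constraint's slope to the weight function of the loss. The path can be written using arithmetic, exponentials, integrals and the Lambert function if and only if this curve is algebraic of degree at most four or is a projective image of the exponential curve. Allowing solutions of arbitrary linear differential equations adds only the remaining algebraic curves. We extend the classification to several constraints, and we determine when the Lagrange multiplier can be recovered from finitely many expectations. Under cross-entropy risk it never can.

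## 1 Introduction

Predictive models are often required to satisfy constraints that depend on the data-generating distribution, such as a null causal effect or equal risk across groups. Nabi et al. (2024) describe the constrained risk minimizer as a point on a path indexed by a Lagrange multiplier. When the path is explicit, any unconstrained learner can be corrected by substitution into a formula. Their formulas are linear for squared error, involve a square root for cross-entropy, and are rational for equalized risk among cases. Nabi and Benkeser (2024) add constraints on the log-odds scale. In two of the three cases just listed, the multiplier is left to a grid search. The discussion of Nabi et al. suggests that the geometry of the path might explain when formulas exist, but offers no criterion.

Similar lists occur in optimization, since a scalar proximal map is a constraint-specific path for squared error. The familiar formulas for smooth penalties come from polynomial equations of degree at most four or from the Lambert function (Chaux et al., 2007; Krishnan and Fergus, 2009; Combettes and Pesquet, 2011). It is natural to ask whether any other mechanism can produce one.

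There are established tools for showing that a given equation has no explicit solution. Galois theory applies to algebraic optimization problems (Bajaj, 1988). Ritt (1925) described the elementary functions with elementary inverses. Differential algebra and monodromy settle many individual transcendental equations (Rosenlicht, 1969; Bronstein et al., 2008; Khovanskii, 2014; Kanel-Belov et al., 2020). These methods start from a specified function or from one assumed to be elementary. Here the loss and the constraint are arbitrary analytic functions on an interval, and the Lambert function is an admissible operation. We know of no earlier classification in this setting.

Our contributions are the following. (i) *A classification of explicit paths.* The two familiar mechanisms are the only ones, and each corresponds to a simple class of plane curves. (ii) *A classification of explicit multipliers.* We find all pairs whose multiplier is determined by finitely many expectations, even when these are chosen adaptively. (iii) *A classification for several constraints.* One consequence is that a closed-form path can accommodate at most five independent transformations of the prediction. This bound is attained.

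## 2 Statistical estimation problem

***Risk.*** Let $O=(Z,Y)\sim P_0$, and let $\psi_0(Z)=E(Y\mid Z)$ take values in an open interval $I$. The loss of a prediction $p$ satisfies
$$\partial L(p,y)/\partial p=w(p)(p-y),\qquad w>0 .$$
These are the smooth Bregman losses, whose risk is minimized at $\psi_0$. Squared error has $w=2$, cross-entropy has $w=1/\{p(1-p)\}$, and a quasi-likelihood has $w$ equal to the reciprocal of its variance function.

***Constraint.*** For a weight $\kappa_0$ depending on $P_0$ and a fixed transformation $\zeta$, we require
$$\Theta_{P_0}(\psi)=E\{\kappa_0(Z)\,\zeta(\psi(Z))\}=\theta .$$
The average treatment effect and natural direct effect have $\zeta(p)=p$. Equalized risk among cases has $\zeta(p)=\log p$.

***Constraint-specific path.*** The first-order condition of Nabi et al. (2024, Theorem 1) is
$$w(\psi)(\psi-\psi_0)+\lambda\kappa_0\zeta'(\psi)=0 .$$
Put $u=\zeta'/w$. The path is then $\psi_{0,\lambda}=r(\psi_0,\lambda\kappa_0)$, where $r=r(x,s)$ solves
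$$r+s\,u(r)=x,\qquad r(x,0)=x. \tag{1}$$
The multiplier $\lambda_0$ solves $\Theta_{P_0}(\psi_{0,\lambda})=\theta$. A plug-in formula must hold as both $\psi_0$ and $\lambda$ vary, so it is a formula for the function $r$ of two variables.

## 3 Methods

### 3.1 Theoretical foundations

Following Liouville, we represent a formula by a *tower*
$$\mathbb C(x,s)=F_0\subset F_1\subset\dots\subset F_N$$
of fields of meromorphic functions on a polydisc. Each $F_i$ arises from $F=F_{i-1}$ by adjoining one of the following. Here $\omega$ denotes a differential form, or a matrix of forms, with coefficients in $F$.

- **(T1)** An integral: $t$ with $dt=\omega$.
- **(T2)** An exponential: $t$ with $dt=t\omega$.
- **(T3)** A Lambert value $t=W(f)$: that is, $te^t=f\in F$.
- **(T4)** A root of a polynomial over $F$.
- **(T5)** The entries of an invertible matrix $M$ with $dM=\omega M$.

Every $F_i$ is closed under differentiation.

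The path has a *closed form* if, near some real point of its domain, $r$ belongs to a tower with steps (T1)–(T3). This permits radicals, logarithms, trigonometric functions, the normal distribution function, and incomplete beta and gamma functions with fixed parameters. The path has a *special-function form* if (T4) and (T5) are also allowed. These add algebraic, Bessel and hypergeometric functions. Only one small neighborhood is required, so our negative results also exclude formulas defined by cases.

### 3.2 Assumptions

We make one assumption throughout:
$$w \text{ and } \zeta \text{ are real analytic on } I, \text{ and } \zeta \text{ is not constant.} \tag{A1}$$
Then $r$ is analytic near $I\times\{0\}$. Neither $w$ nor $\zeta$ is assumed to have a formula. Piecewise analytic problems can be treated one piece at a time.

### 3.3 Characterizing closed-form paths

Define the *gradient curve*
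$$\Gamma=\{(p,u(p)):p\in I\}.$$
By (1), $r(x,s)$ is the first coordinate of a point where $\Gamma$ meets the line $p+sv=x$ in the $(p,v)$-plane.

We call $\Gamma$ *algebraic of degree $n$* if an irreducible polynomial $G(p,v)$ of total degree $n$ vanishes on it. In that case
$$G\{r,(x-r)/s\}=0, \tag{2}$$
which is solvable by radicals when $n\le4$.

We call $\Gamma$ *exponential* if there are linearly independent affine functions $\ell_0,\ell_1,\ell_2$ on $\mathbb C^2$ such that
$$\ell_2/\ell_0=\exp(\ell_1/\ell_0)$$
along an arc of $\Gamma$. In that case write $p+sv-x=\gamma\ell_0+\beta\ell_1+\alpha\ell_2$, where $\alpha,\beta,\gamma$ are nonzero affine functions of $(x,s)$. At the intersection point, $B=\ell_1/\ell_0$ satisfies $\gamma+\beta B+\alpha e^B=0$. Hence
$$B=-\frac\gamma\beta-W\Big(\frac\alpha\beta\,e^{-\gamma/\beta}\Big), \tag{3}$$
and $r$ is a ratio of linear combinations of $1$, $B$ and $e^B$.

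Our main result is that (2) and (3) account for every formula. All proofs are in the supplementary materials.

**Theorem 1.** *Under (A1), the following statements hold.*

*(i) The path has a closed form if and only if $\Gamma$ is algebraic of degree at most four or is exponential.*

*(ii) The path has a special-function form if and only if $\Gamma$ is algebraic or exponential.*

*(iii) If Lambert steps are disallowed, (i) and (ii) hold with the exponential case removed.*

The proof starts from Liouville's device of changing the constant in the last transcendental step of a formula (see Ritt, 1948). This deforms $\Gamma$ into the level curves of a function on the plane. The new observation is that the formula controls this function on every line in an open family, which is enough to determine its level curves.

### 3.4 Characterizing closed-form multipliers

The multiplier depends on $P_0$ only through the law $\nu$ of $(\psi_0(Z),\kappa_0(Z))$. It solves $\nu f_\lambda=\theta$, where
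$$f_\lambda(x,k)=k\,\zeta\{r(x,\lambda k)\}.$$
For squared error, $\zeta(p)=p$ and $\theta=0$, the solution $2E(\kappa_0\psi_0)/E\kappa_0^2$ uses two expectations. We ask when some finite number suffices.

We treat the law $K$ of $\kappa_0$ as known, which strengthens the negative results. Let $K$ be supported in $[-\bar k,\bar k]$ and not be the point mass at zero. Fix a nondegenerate compact interval $J\subset I$ on which $\zeta'\ne0$. Take $\epsilon>0$ such that $r$ is analytic near $J\times[-\epsilon\bar k,\epsilon\bar k]$. On that set $r_x>0$, and
$$\partial_\lambda f_\lambda=-k^2\zeta'(r)^2r_x/w(r).$$

Let $\mathcal N$ consist of the laws $\nu$ for which:

- $\kappa_0$ has law $K$;
- given $\kappa_0$, the variable $\psi_0$ has a density on $J$ that is bounded above and away from zero, uniformly in $\kappa_0$;
- the strictly decreasing function $\lambda\mapsto\nu f_\lambda-\theta$ has a root $\lambda_0(\nu)\in(-\epsilon,\epsilon)$.

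We assume that $\mathcal N$ is nonempty. This holds, for example, when $E\kappa_0=\theta=0$.

A *moment formula* evaluates a fixed finite number of expectations $\nu h_1,\dots,\nu h_N$ and returns $\lambda_0(\nu)$ for every $\nu\in\mathcal N$. Each $h_j\in L^1(dx\,dK)$ may depend arbitrarily on the earlier answers. The output may be any function of the answers.

An *exponential polynomial* in $\xi$ is a finite linear combination of terms $\xi^je^{c\xi}$ with $c\in\mathbb C$.

**Theorem 2.** *Assume (A1). If $\Gamma$ is not a line, there is no moment formula. If $\Gamma$ is a line, then either $u$ is constant, and we put $\xi=p$, or $u=a(p-b)$ with $a\neq0$, and we put $\xi=\log|p-b|$.*

*(i) If $K$ has finite support, a moment formula exists if and only if $\zeta$ is an exponential polynomial in $\xi$ on $J$.*

*(ii) If $K$ has infinite support, a moment formula exists if and only if $d\zeta/d\xi$ is a polynomial in $p$ in the first case, or in $1/(p-b)$ in the second.*

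**Corollary 1.** *Under cross-entropy risk, no transformation $\zeta$ admits a moment formula. If $\zeta(p)=p$ and $K$ has infinite support, a moment formula exists only for constant $w$, that is, for squared error.*

### 3.5 On inequality and multi-dimensional constraints

An inequality constraint uses the same path with a multiplier of one sign, so Theorem 1 applies unchanged.

For $m$ constraints with transformations $\zeta_j$, put $u_j=\zeta_j'/w$ and $s_j=\lambda_j\kappa_{0,j}$. The path solves
$$r+s_1u_1(r)+\dots+s_mu_m(r)=x,$$
and towers start from $\mathbb C(x,s_1,\dots,s_m)$. The gradient curve is now $\{(p,u_1(p),\dots,u_m(p))\}$. It is algebraic of degree $n$ if its Zariski closure is a curve of degree $n$. We call it exponential if some $u_j$ has an exponential graph and all the others lie in $\operatorname{span}\{1,p,u_j\}$.

**Theorem 3.** *If (A1) holds for every $\zeta_j$, all three statements of Theorem 1 hold for $m$ constraints. In particular, a closed form requires that at most five of the $\zeta_j$ be linearly independent modulo constants.*

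## 4 Examples

### 4.1 Causal and equalized-risk constraints

If $u$ is a rational function in lowest terms, with numerator of degree $a$ and denominator of degree $b$, then $\Gamma$ has degree $\max(a,b+1)$. The table gives $u$ up to a constant factor. Its first four rows recover formulas of Nabi et al. (2024) and Nabi and Benkeser (2024).

| Risk | $\zeta(p)$ | $u(p)$ | Curve | Closed form |
|---|---|---|---|---|
| Squared error | $p$ | $1$ | line | rational |
| Cross-entropy | $\log p$ | $1-p$ | line | rational |
| Cross-entropy | $\operatorname{logit}p$ | $1$ | line | rational |
| Cross-entropy | $p$ | $p(1-p)$ | conic | square root |
| Squared error | $\operatorname{logit}p$ | $1/\{p(1-p)\}$ | cubic | radicals |
| Poisson deviance | $p\log p-p$ | $p\log p$ | exponential | Lambert |
| Cross-entropy | $p^4$ | $p^4(1-p)$ | quintic | none |
| Boosting loss | $p$ | $\{p(1-p)\}^{3/2}$ | sextic | none |

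For a linear constraint and the Tweedie deviance $w=p^{-q}$ with $q\ge1$, a closed form exists exactly when
$$q\in\{1,\tfrac43,\tfrac32,2,3,4\}.$$

For the average treatment effect and natural direct effect, every conditional law of $\psi_0$ given $\kappa_0$ can be realized by adding an independent uniform covariate. Corollary 1 therefore shows that the cross-entropy grid search cannot be replaced by a moment formula, even in a randomized trial.

Under cross-entropy, any number of constraints built from $\log p$, $\log(1-p)$, $p$, $p^2$ and $p^3$ share a closed-form path, because every $u_j$ is a polynomial of degree at most four. This attains the bound in Theorem 3. Closed forms need not combine in general. Under squared error, $\operatorname{logit}p$ and $p^4$ each give a cubic, but together they give a quintic.

### 4.2 Smoothed threshold constraints

Nabi et al. propose smoothing constraints that involve a thresholded prediction. Let $\zeta(p)=S\{(p-c)/h\}$ for a distribution function $S$. Under either squared error or cross-entropy, the Cauchy distribution gives a cubic curve and hence an explicit path. The logistic and normal distributions give paths with no special-function form.

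### 4.3 Additional examples

With $w=1$, equation (1) defines the smooth branches of the proximal map of $s\zeta$. For $\zeta(p)=|p|^\alpha$ with real $\alpha>0$, the nonzero branch has a closed form in $(x,s)$ exactly when
$$\alpha\in\{\tfrac12,\tfrac23,1,\tfrac54,\tfrac43,\tfrac32,\tfrac53,\tfrac74,2,\tfrac73,\tfrac52,3,4,5\}.$$
The proximal map of the logistic loss, where $u=\operatorname{expit}$, has no special-function form. Neither does the solution of Kepler's equation, where $u=-\sin$, as a function of both its arguments.

## 5 Discussion

Whether a constraint-specific path is explicit can be read from the gradient curve before any equation is solved. The multiplier is more restrictive: a moment formula requires that curve to be a line. These results concern exact representation. They do not say that (1) is hard to solve numerically, and they place no limit on the statistical accuracy of numerical methods.

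The classification covers scalar predictions and transformations $\zeta$ that do not depend on $P_0$. Our towers exclude infinite series and do not include operations such as the gamma function or the normal quantile function. Multiclass prediction is the most natural remaining case. There the path intersects a higher-dimensional variety with a special family of linear spaces, and our argument using lines does not apply directly.

## References

Arbarello, E., Cornalba, M., Griffiths, P. and Harris, J. (1985). *Geometry of Algebraic Curves I*. Springer.

Ax, J. (1971). On Schanuel's conjectures. *Ann. Math.* 93.

Bajaj, C. (1988). The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3.

Bochner, S. and Martin, W. T. (1948). *Several Complex Variables*. Princeton.

Bronstein, M., Corless, R., Davenport, J. and Jeffrey, D. (2008). Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville. *Integral Transforms Spec. Funct.* 19.

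Chaux, C., Combettes, P., Pesquet, J.-C. and Wajs, V. (2007). A variational formulation for frame-based inverse problems. *Inverse Problems* 23.

Combettes, P. and Pesquet, J.-C. (2011). Proximal splitting methods in signal processing. In *Fixed-Point Algorithms for Inverse Problems in Science and Engineering*. Springer.

Frongillo, R. and Kash, I. (2021). Elicitation complexity of statistical properties. *Biometrika* 108.

Kanel-Belov, A., Malistov, A. and Zaytsev, R. (2020). Solvability of equations in elementary functions. *J. Knot Theory Ramifications* 29.

Khovanskii, A. (2014). *Topological Galois Theory*. Springer.

Kolchin, E. R. (1952). Picard–Vessiot theory of partial differential fields. *Proc. Amer. Math. Soc.* 3.

Krishnan, D. and Fergus, R. (2009). Fast image deconvolution using hyper-Laplacian priors. *NeurIPS*.

Nabi, R. and Benkeser, D. (2024). Fair risk minimization under causal path-specific effect constraints. arXiv:2408.01630.

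Nabi, R., Hejazi, N. S., van der Laan, M. J. and Benkeser, D. (2024). Statistical learning for constrained functional parameters in infinite-dimensional models. arXiv:2404.09847.

Ritt, J. F. (1925). Elementary functions and their inverses. *Trans. Amer. Math. Soc.* 27.

Ritt, J. F. (1948). *Integration in Finite Terms*. Columbia.

Rosenlicht, M. (1969). On the explicit solvability of certain transcendental equations. *Publ. Math. IHÉS* 36.

Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.* 65.

van der Put, M. and Singer, M. (2003). *Galois Theory of Linear Differential Equations*. Springer.

---

# Supplementary materials

Appendix S1 collects known results. Appendices S2–S4 prove the three theorems and the corollary. Appendix S5 verifies the examples.

## S1 Background results

A holomorphic function is *algebraic* if it satisfies a nonzero polynomial relation with its arguments. Such functions are closed under arithmetic, differentiation, composition and local inversion. We use four published theorems.

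**(B1) Separate algebraicity** (Bochner and Martin, 1948, Chapter IX). A holomorphic function on a bidisc that is algebraic in each variable, for every fixed value of the other, is algebraic.

**(B2) Uniform position** (Arbarello et al., 1985, Chapter III, §1). For an irreducible complex projective curve of degree $n$, the monodromy group of the $n$ points of a generic hyperplane section is $S_n$. This is also their Galois group over the field generated by the coordinates of the hyperplane.

**(B3) Picard–Vessiot theory** (Kolchin, 1952; van der Put and Singer, 2003, Chapter 1 and Appendix D). For a step $E=F(M)$ of type (T5), the differential automorphisms of $E$ over $F$ are the maps $M\mapsto Mg$, with $g$ in a complex linear algebraic group $\mathcal G$. The elements fixed by the identity component $\mathcal G^0$ are exactly those algebraic over $F$.

**(B4) Ax's theorem** (Ax, 1971). Let $A_j\ne0$ and $B_j$, for $j=1,\dots,k$, be meromorphic functions of one variable with $A_j'=A_jB_j'$. If the $B_j$ are linearly independent over $\mathbb Q$ modulo constants, these $2k$ functions generate a field of transcendence degree at least $k+1$ over $\mathbb C$.

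The next three lemmas are classical. The second appears in Rosenlicht (1976), and the third is a local form of the fundamental theorem of projective geometry.

**Lemma S1.** *The zeros of a nonzero algebraic function on a connected open set lie in an algebraic hypersurface.*

*Proof.* Take a polynomial relation of least degree in the function. Its term of degree zero is a nonzero polynomial in the arguments, and it vanishes at every zero of the function. ∎

**Lemma S2.** *Let $\mathbb K\supset\mathbb C$ be algebraically closed, and let $\mathbb K'$ have transcendence degree one over it. Let $\delta\ne0$ be a derivation of $\mathbb K'$ that vanishes on $\mathbb K$. If $\delta a=\sum c_k\,\delta b_k/b_k$, with $c_k\in\mathbb C$ linearly independent over $\mathbb Q$, then $a$ and all $b_k$ lie in $\mathbb K$.*

*Proof.* Regard these elements as rational functions on a smooth projective curve over $\mathbb K$. Its differentials form a one-dimensional space over the function field, so $da=\sum c_k\,db_k/b_k$. Taking residues gives $\sum c_k\operatorname{ord}b_k=0$ at every point. Each $b_k$ therefore has no zeros or poles and is constant. Then $da=0$. ∎

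Any sum $\sum c_k\,db_k/b_k$ can be rewritten with independent coefficients, by choosing a basis of the additive group generated by the $c_k$.

**Lemma S3.** *Let $\Xi=(A,B)$ be holomorphic with nonzero Jacobian on a small ball in $\mathbb C^2$. Suppose that it maps into lines all line segments whose direction lies in some nonempty open set. Then there is a function $\rho$ such that $\rho,\rho A,\rho B$ are linearly independent affine functions.*

*Proof.* At each point, the cubic form $\det\{D\Xi\,e,\ D^2\Xi(e,e)\}$ vanishes on an open set of vectors $e$, hence identically. So $D^2\Xi(e,e)=2\chi(e)D\Xi\,e$ for a one-form $\chi$. Equivalently, $f_{ij}=\chi_if_j+\chi_jf_i$ for $f=A,B$.

Taking traces gives $d\log\det D\Xi=3\chi$. With $\rho=(\det D\Xi)^{-1/3}$, it follows that $(\rho f)_{ij}=f\rho_{ij}$. Equality of third derivatives now gives $df\wedge d\rho_j=0$ for $f=A,B$. Thus $\rho_{ij}=0$, and the three functions are affine. They are independent because $dA\wedge dB\neq0$. ∎

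## S2 Proof of Theorem 1

Sufficiency follows from (2) and (3). For necessity, suppose that $r$ lies in a tower. Differentiating (1) gives
$$s\,r_s+(x-r)\,r_x=0. \tag{S.1}$$
This equation does not involve $u$.

Let $i$ be the least index such that $r$ is algebraic over $F_i$. If $i=0$, then for a fixed $s\ne0$ the inverse function $p\mapsto p+su(p)$ is algebraic, and so is $\Gamma$.

Suppose now that $i\ge1$, and put $F=F_{i-1}$ and $E=F_i$. By the choice of $i$, the extension $E/F$ is not algebraic.

### Step 1: Deforming the path

Let $\mu(T)=T^d+a_1T^{d-1}+\dots+a_d$ be the minimal polynomial of $r$ over $E$. Some $a_j$ is transcendental over $F$. Subscripts on $\mu$ denote differentiation of its coefficients.

By (S.1), the polynomial $s\mu_s+(x-T)\mu_x$ vanishes at $r$. It has degree at most $d$, so
$$s\mu_s+(x-T)\mu_x=-(\partial_xa_1)\,\mu. \tag{S.2}$$
We construct a deformation $a_j(x,s,c)$ of the coefficients that preserves (S.2). Its derivatives $\partial_ca_j|_{c=0}$ will lie in $E$ and will not all vanish.

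*Steps (T1)–(T3).* Here $E=F(t)$ with $t$ transcendental over $F$. We have $dt=\phi(t)\omega$, where $\phi(t)$ is $1$, $t$ or $t/(1+t)$, and $\omega=df/f$ in the third case. Define $t_c$ in the three cases by
$$t_c=t+c,\qquad t_c=(1+c)t,\qquad t_ce^{t_c}=e^cf .$$
Then $dt_c=\phi(t_c)\omega$ for each fixed $c$.

Write $a_j=R_j(t)$, with $R_j$ rational over $F$, and set $a_j(x,s,c)=R_j(t_c)$. After substituting for $dt$, (S.2) becomes a set of rational identities in $t$ over $F$. Since $t$ is transcendental, they also hold for $t_c$. Some $R_j$ is nonconstant, which gives a nonzero derivative in $c$.

*Step (T5).* Write $a_j=R_j(M)$. By (B3), $\mathcal G^0$ moves some $a_j$. Hence there is $\eta$ in the Lie algebra of $\mathcal G$ with
$$\partial_cR_j(Me^{c\eta})|_{c=0}\ne0 .$$
Otherwise, applying the automorphisms would make this derivative vanish at every $c$, and the one-parameter subgroups, which generate $\mathcal G^0$, would fix $a_j$.

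Choose a holomorphic curve $g(c)$ in $\mathcal G$ with algebraic entries, $g(0)$ the identity, and $g'(0)=\eta$. It exists because $\mathcal G$ is smooth, so a linear projection onto its tangent space has an algebraic local inverse. Set $a_j(x,s,c)=R_j\{Mg(c)\}$. Differential automorphisms preserve (S.2).

*The deformed root.* In all cases, minimality of $\mu$ gives $\mu'(r)\ne0$ and $\mu_c(r)|_{c=0}\ne0$. Choose a real base point $(x_0,s_0)$, with $s_0\ne0$, at which these two functions and all denominators are nonzero and all functions used are holomorphic. In the Lambert case also require $t\ne0,-1$. Only a proper analytic subset is excluded, so such a point exists.

The implicit function theorem gives a root $r(x,s,c)$ of the deformed polynomial, equal to $r$ at $c=0$, with $r_c\ne0$. By (S.2), it satisfies (S.1) for every small $c$.

### Step 2: A function whose level curve is $\Gamma$

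Put $p=r(x,s,c)$ and $v=(x-p)/s$. Since $r_c\ne0$, both $(p,x,s)$ and $(p,v,s)$ are local coordinates on $(x,s,c)$-space.

By (S.1), the vector field $\partial_s+v\,\partial_x$ annihilates $p$. It therefore also annihilates $v$, so in the coordinates $(p,v,s)$ it is $\partial/\partial s$. It annihilates $c$ as well. Hence
$$c=C(p,v)$$
for a holomorphic function $C$ with $dC\neq0$, defined near the point $(p_0,v_0)\in\Gamma$ that corresponds to the base point. The function $C$ vanishes on an arc of $\Gamma$.

Call the line $p+sv=x$ *admissible* if $(x,s)$ is near $(x_0,s_0)$. Along such a line, $C$ is the inverse of the function $c\mapsto r(x,s,c)$.

Fix $s_1\ne s_0$ close to $s_0$. Applying (B1) in the coordinates $p+s_0v$ and $p+s_1v$ gives the following fact.

> (∗) A function holomorphic near $(p_0,v_0)$ that is algebraic along every admissible line is algebraic.

### Step 3: Steps other than the Lambert step

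For (T1), (T2) and (T5), each $a_j(x,s,c)$ is algebraic in $c$ when $(x,s)$ is fixed. So are $r(x,s,c)$ and its inverse. By (∗), $C$ is algebraic. By Lemma S1, $\Gamma$ is algebraic.

### Step 4: The Lambert step

Let $H(t)=t+\log t$, so that $H(t_c)=H(t)+c$. Write $t_c=\tau(p,x,s)$ in the coordinates $(p,x,s)$. Then $\tau\ne0$, $\tau_p\neq0$, and
$$C\{p,(x-p)/s\}=H\{\tau(p,x,s)\}-H\{t(x,s)\}.$$
Differentiating in $p$ and in $x$ gives
$$C_p-C_v/s=H'(\tau)\tau_p,\qquad C_v/s=H'(\tau)\tau_x-H'(t)t_x. \tag{S.3}$$

The function $\tau$ solves $p^d+\sum R_j(\tau)p^{d-j}=0$, and the derivative of the left side in $\tau$ is nonzero at the base point. So $\tau$, $\tau_p$ and $\tau_x$ are algebraic in $p$ for fixed $(x,s)$. Since $H'$ is rational, (S.3) and (∗) show that $C_p$ and $C_v$ are algebraic.

*Replacing $\tau$ by a jointly algebraic function.* Let $z=z(x,s)$ be a transcendence basis of $F$ over $\mathbb C(x,s)$. Then $\tau$ is algebraic over $\mathbb C(p,x,s,z)$. Clear denominators in its minimal polynomial. The leading coefficient and discriminant are nonzero polynomials in $(p,x,s,z)$. They do not vanish identically on $p=r(x,s)$, because $r,x,s,z$ are algebraically independent.

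After a small move of the base point, keeping $c=0$, we therefore have
$$\tau=\mathcal T\{p,x,s,z(x,s)\}$$
with $\mathcal T$ holomorphic and algebraic. The algebraic function
$$H'(\mathcal T)\mathcal T_p-(C_p-C_v/s)\{p,(x-p)/s\}$$
vanishes when $z=z(x,s)$. By Lemma S1 and algebraic independence, it vanishes for all nearby $z$.

Put $\tilde\tau(p,x,s)=\mathcal T\{p,x,s,z(x_0,s_0)\}$. This function is algebraic, and $\tilde\tau$ and $\tilde\tau_p$ are nonzero at the base point. We have shown that
$$C-H(\tilde\tau)\ \text{ is constant along each admissible line.} \tag{S.4}$$

*Splitting $C$.* For $j=0,1$, let $\tau_j(p,v)=\tilde\tau(p,p+s_jv,s_j)$. Let $\pi$ be the affine projection, along lines with parameter $s_0$, onto the line through $(p_0,v_0)$ with parameter $s_1$. Applying (S.4) along both lines gives
$$C=H(\tau_0)-H(\tau_0\circ\pi)+H(\tau_1\circ\pi)+\text{constant}=\log A+B,$$
where $A$ and $B$ are algebraic and $A\neq0$.

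Along any admissible line, (S.4) now reads $d\log(A/\tilde\tau)=d(\tilde\tau-B)$. By Lemma S2, both $A/\tilde\tau$ and $B-\tilde\tau$ are constant on that line. Hence $dB\ne0$, and $(A,B)$ maps every admissible line into a line.

*Conclusion.* If $dA\wedge dB\equiv0$, then $A$ and $C$ are functions of $B$. Since $dC\ne0$, the function $B$ is constant on an arc of $\Gamma$. So $\Gamma$ is algebraic by Lemma S1.

Otherwise Lemma S3 applies on some ball. It gives independent affine functions with $\ell_0A=\ell_2$ and $\ell_0B=-\ell_1$. These identities extend to the whole neighborhood. There $\ell_0\ne0$, since three independent affine functions have no common zero. On $\Gamma$ we have $C=0$, that is, $A=e^{-B}$. So $\Gamma$ is exponential.

This proves (ii), and shows that the exponential case requires a Lambert step.

### Step 5: Algebraic curves of degree at least five

We must rule out the possibility that Lambert steps help to solve (2).

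**Lemma S4.** *In a tower with steps (T1)–(T3), in any number of variables, every step that is algebraic is an abelian Galois extension.*

*Proof.* Work in an algebraic closure of $F_N$. The partial derivatives extend uniquely to it, commute with its automorphisms over $F_N$, and still have constant field $\mathbb C$. The same holds for the algebraic closure $\bar F_j$ of each $F_j$ inside it.

For (T1), the conjugates of $t$ differ by additive constants. For (T2), they differ by constant factors. This settles those two cases.

For (T3), let $\mathcal L_j$ be the complex vector space of $a\in\bar F_j$ such that
$$da=\sum c_k\,db_k/b_k\quad\text{for some } c_k\in\mathbb C \text{ and nonzero } b_k\in\bar F_j .$$
Lemma S2, applied to each partial derivative, gives $\mathcal L_0=\mathbb C$. We claim that $\dim\mathcal L_j/\mathcal L_{j-1}\le1$. The argument follows Ax (1971) and Rosenlicht (1976).

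The claim is clear if step $j$ is algebraic. Otherwise let $\delta$ be the derivation of $\bar F_j$ that vanishes on $\bar F_{j-1}$ and has $\delta t=\phi(t)$. It commutes with the partial derivatives, since the commutators vanish on $F_{j-1}$ and on $t$. For $a\in\mathcal L_j$, all partial derivatives of
$$\delta a-\sum c_k\,\delta b_k/b_k$$
therefore vanish, so it is a constant. Given two elements of $\mathcal L_j$, some nontrivial linear combination makes this constant zero. Lemma S2 places that combination in $\mathcal L_{j-1}$, which proves the claim.

The Galois group of $\bar F_j$ over $F_j$ preserves the flag $\mathcal L_0\subset\dots\subset\mathcal L_j$. It thus acts on the finite-dimensional space $\mathcal L_j$ through a finite group of triangular complex matrices, which is abelian. So $F_j(\mathcal L_j)/F_j$ is abelian. If $te^t=f\in F_j$ and $t\neq0$ is algebraic over $F_j$, then $dt=df/f-dt/t$, so $t\in\mathcal L_j$. ∎

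Now let $\Gamma$ have degree $n\ge5$. By (B2), equation (2) has Galois group $S_n$ over $F_0$. A transcendental step leaves this group unchanged. An abelian step replaces it by a subgroup containing its commutator subgroup.

Since $A_n$ is its own commutator subgroup, the group contains $A_n$ at every level of a tower with steps (T1)–(T3). It stays transitive, so (2) has no root in $F_N$. This proves (i) and completes (iii). ∎

## S3 Proofs of Theorem 2 and Corollary 1

***Reduction to finite rank.*** We begin with a level-set argument familiar from property elicitation (see Frongillo and Kash, 2021). Suppose that $\lambda_0\equiv\lambda$ on a nonempty set
$$\mathcal N'=\{\nu\in\mathcal N:\nu h_i=c_i,\ i\le j\}.$$
Let $q(x,k)$ be bounded, with $\int q\,dx=0$ for each $k$ and $\int qh_i\,dx\,dK=0$ for $i\le j$. Adding a small multiple of $q$ to the density of a member of $\mathcal N'$ keeps it in $\mathcal N'$. Hence $\int qf_\lambda\,dx\,dK=0$. By linear algebra,
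$$f_\lambda\in\operatorname{span}\{h_1,\dots,h_j\}+\{\text{functions of }k\}. \tag{S.5}$$
Since $f_\lambda$ depends on $x$, the case $j=0$ shows that $\lambda_0$ is not constant on $\mathcal N$.

Given a moment formula with $N$ expectations, take a longest sequence of answers that leaves $\lambda_0$ undetermined. The laws consistent with it form a convex set. As $\lambda_0$ is continuous on segments, it takes a whole interval of values on that set. The next function $h_j$ is the same for all these laws, and every answer to it determines $\lambda_0$. So (S.5) holds, with the same functions $h_i$, for all $\lambda$ in an interval.

Put $g(x,s)=\partial_x\zeta\{r(x,s)\}$. By continuity and differentiation in $x$, we obtain:

> (∗∗) For $\lambda$ in an interval, any $N+1$ of the functions $k\,g(x,\lambda k)$ are linearly dependent on $J\times\operatorname{supp}K$.

Fix $k\ne0$ in the support. The functions $g(\cdot,s)$, for $s$ in an interval, span a space of dimension at most $N$. That space also contains their derivatives in $s$. Thus, on an open rectangle,
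$$\det\big(\partial_x^i\partial_s^jg\big)_{0\le i,j\le N}=0. \tag{S.6}$$

***The curve is a line.*** Use the coordinates $(p,s)$ with $p=r(x,s)$, and put $\Delta=1+su'(p)$. Then $g=\zeta'/\Delta$. The operators $\partial_x$ and $\partial_s$ become $\Delta^{-1}\partial_p$ and $\partial_s-u\Delta^{-1}\partial_p$.

By induction, $\partial_x^i\partial_s^jg=N_{ij}\,\Delta^{-2(i+j)-1}$, where $N_{ij}$ is polynomial in $s$ and
$$N_{ij}\equiv\{2(i+j)-1\}!!\;\zeta'\,(-su'')^{i+j}(-u)^j\pmod\Delta .$$
By (S.6), $\det(N_{ij})$ is the zero polynomial in $s$ for all $p$ in an interval.

Suppose that $u''\not\equiv0$. Choose $p$ in that interval with $\zeta',u,u',u''$ all nonzero, and set $s=-1/u'(p)$. Removing nonzero row and column factors gives
$$\det\big[\{2(i+j)-1\}!!\big]_{0\le i,j\le N}=0 .$$
But this is the Gram matrix of $1,X^2,\dots,X^{2N}$ for a standard normal $X$, which is positive definite. So $u$ is affine.

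***Necessity in (i).*** If $u=a$, then $r=x-as$. If $u=a(p-b)$, then $r-b=(x-b)/(1+as)$. In both cases the path translates the coordinate $\xi$. Moreover, $g$ in the first case and $(x-b)g$ in the second equal $d\zeta/d\xi$ evaluated at $r$.

An interval of translates of $d\zeta/d\xi$ therefore spans a finite-dimensional space. Differentiating in the translation shows that $d\zeta/d\xi$ solves a linear differential equation with constant coefficients. So $\zeta$ is an exponential polynomial in $\xi$.

***Necessity in (ii).*** The support of $K$ has an accumulation point, so the dependence in (∗∗) extends analytically to all $k\in[-\bar k,\bar k]$. Write $g(x,s)=\sum g_n(x)s^n$ near $s=0$. A dependence with coefficients $c_i$ at values $\lambda_i$ gives $\sum_ic_i\lambda_i^n=0$ whenever $g_n\not\equiv0$.

If there were $N+1$ such indices $n$, we could choose the $\lambda_i$ to make this system nonsingular. So $g$ is a polynomial in $s$. The stated condition follows, because $r$ is affine in $s$ in the first case and $1/(r-b)$ is affine in $s$ in the second.

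***Sufficiency.*** In (i), $g$ is a finite sum of products of a function of $x$ and a function of $s$, and $k$ takes finitely many values. In (ii), $g$ is polynomial in $s$. Either way, the $f_\lambda$ span a finite-dimensional space modulo functions of $k$. The expectations of a basis, together with $K$, determine $\lambda\mapsto\nu f_\lambda$ and hence $\lambda_0$. ∎

***Proof of Corollary 1.*** Under cross-entropy with $u$ affine, $\zeta'=u/\{p(1-p)\}$ has a pole at $0$ or $1$ at which $u\ne0$. The transformations listed in Theorem 2 continue analytically along every path that avoids the zero of $u$, so none has such a pole.

For $\zeta(p)=p$, the second case of (ii) would require $p-b$ to be a polynomial in $1/(p-b)$. So $u=1/w$ is constant. ∎

## S4 Proof of Theorem 3

***Sufficiency.*** For an algebraic curve of degree $n$, the intersection with a generic hyperplane has degree $n$ over $F_0$. It is therefore solvable by radicals when $n\le4$. For an exponential curve, the derivation of (3) applies to $p+\sum s_ju_j-x$.

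***Restriction to one constraint.*** Suppose that $r$ lies in a tower. The tower is specified by finitely many functions and rational expressions. On a dense open set these are holomorphic, with nonzero denominators and invertible matrices.

Near a real point $(x,a)$ of that set, substitute $(s_1,\dots,s_m)=sa$ with $s$ near one. This gives a tower in two variables, with the same types of step, for the single function $a\cdot u$. By Theorem 1, the graph of $a\cdot u$ is algebraic or exponential for all $a$ in an open set.

***The algebraic case.*** Suppose that all $u_j$ are algebraic, so that $\Gamma$ is algebraic. Since $u_j(r)=-r_{s_j}/r_x$, the whole intersection point has coordinates in $F_N$. By (B2) and Lemma S4, exactly as in Step 5, a closed form forces degree at most four.

***The remaining case.*** Otherwise the vectors $a$ for which $a\cdot u$ is algebraic form a proper subspace. So the tower has a Lambert step, and for an open set of $a$,
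$$V_a:=\operatorname{span}\{1,p,a\cdot u\}=\rho_a\operatorname{span}\{1,B_a,A_a\}.$$
Here $A_a,B_a\in\mathbb C(p,u_1,\dots,u_m)$ are nonconstant and satisfy $A_a'=A_aB_a'$. By (B4), the $B_a$ span a finite-dimensional rational vector space modulo constants. So they take only countably many values modulo constants.

Suppose that $B_a-B_b$ is constant. Then $A_a/A_b$ is constant, so $V_a=\rho_aU$ and $V_b=\rho_bU$ for the same space $U=\operatorname{span}\{1,B_a,A_a\}$. All four factors in
$$(1/\rho_a)(p/\rho_b)=(1/\rho_b)(p/\rho_a)$$
belong to $U$. Since $A_a$ and $B_a$ are algebraically independent, this is an identity between products of linear forms in three variables. By unique factorization, $1/\rho_a$ is proportional to $1/\rho_b$, as it cannot be proportional to $p/\rho_a$. Thus $V_a=V_b$.

There are therefore only countably many spaces $V_a$. Countably many proper subspaces cannot cover an open set of vectors $a$, so one $V_a$ contains every $u_j$. Hence $\Gamma$ is exponential.

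***The bound of five.*** An irreducible curve of degree $n$ spans a projective space of dimension at most $n$. So a closed form implies $\dim\operatorname{span}\{1,p,u_1,\dots,u_m\}\le5$. The bound follows from $\zeta_j'=wu_j$. ∎

## S5 Details for the examples

**Lemma S5.** *Suppose that $\Gamma$ is exponential. Then (a) $u''$ has no zero on any real interval to which $u$ extends analytically, and (b) $u$ is not a multiple of $p^q$ with $q$ irrational.*

*Proof.* (a) Along the extended curve, $A=\ell_2/\ell_0$ and $B=\ell_1/\ell_0$ are meromorphic and satisfy $A'/A=B'$. A logarithmic derivative has only simple poles, so $B$ has no pole. Hence $A=e^B$ and $\ell_0\ne0$ throughout. Projective maps preserve regular points and inflections, and the exponential curve has no inflection.

(b) Along $\Gamma$, the functions $1/\ell_0$, $p/\ell_0$ and $u/\ell_0$ form a basis $e_0,e_1,e_2$ of $\operatorname{span}\{1,B,e^B\}$. View them as entire functions of $B$. If $u\propto p^q$, then
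$$d\log(e_2/e_0)=q\,d\log(e_1/e_0)$$
on $\mathbb C$. Both logarithmic differentials have integer residues and $q$ is irrational, so $e_0,e_1,e_2$ have the same zeros. Their span contains $1$, so they have none. By Hadamard's factorization theorem, each is then a multiple of $1$ or of $e^B$. This contradicts their independence. ∎

For $q=a/b$ in lowest terms with $b\ge1$, the curve $v=p^q$ has degree $\max(a,b)$ if $a\ge0$, and $|a|+b$ if $a<0$. For irrational $q$ it is not algebraic, and by Lemma S5(b) it is not exponential. This gives the Tweedie list, and with $q=\alpha-1$ it gives the list of power penalties.

For Cauchy smoothing, $u$ is proportional to $1$ or $p(1-p)$, divided by $h^2+(p-c)^2$. Both curves are cubics.

For logistic and normal smoothing, $u$ extends analytically to $\mathbb R$ and decays faster than any power at both ends, so it is not algebraic. A function that vanishes at both ends of the real line cannot be strictly convex or strictly concave, so $u''$ has a zero. Lemma S5(a) and Theorem 1(ii) then exclude a special-function form. The same two results apply to $\operatorname{expit}$ and $-\sin$, which are transcendental and have an inflection at zero.
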